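# Dimension-Free Accuracy Guarantees for Coverage Tests of Posterior Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Posterior estimators based on generative models are often validated with TARP, which checks the expected coverage of balls around reference points. Its known guarantees are qualitative: infinitely many coverage curves must be exactly diagonal. We prove a quantitative guarantee that does not depend on the dimension. If expected coverage is within $\varepsilon$ of nominal for all data-dependent reference points, then at each credibility level the *conditional* coverage of the *worst* ball is within $4\varepsilon$ of nominal, on average over observations. No densities are needed, and the parameter may be infinite-dimensional. In dimension $d$, the reference points must be allowed to lie of order $\sqrt d$ diameters outside the parameter domain. Inside the usual hypercube, an estimator that ignores the data can pass for every position function up to an error $e^{-d/32}$. We also show that a *single* coverage curve, built from balls tangent to a second posterior draw, is necessary and sufficient for accuracy. This gives an exact, consistent test that uses two estimator samples per trial. The guarantees rest on one geometric identity: a ball grown from a random sample in a random direction, until it has mass $s$, covers every fixed point with probability exactly $s$.

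## 1 Introduction

Many scientific analyses now infer parameters $\theta$ from data $x$ with a generative model trained on simulations (Cranmer et al., 2020). Such a model must be validated with little information. We can draw from the joint distribution $p(\theta,x)$ and from the estimator $\hat p(\theta|x)$, but we usually see one true parameter per observation and often cannot evaluate $\hat p$.

Simulation-based calibration (Talts et al., 2018) and expected coverage tests (Hermans et al., 2021) deal with this by averaging over observations. Errors at different observations can then cancel. Lemos et al. (2023) introduced Tests of Accuracy with Random Points (TARP), whose credible regions are balls centered at a reference point $\theta_r(x)$. Their main theorem states that, for continuous densities, exact expected coverage for every position function $\theta_r(\cdot)$ implies $\hat p=p$.

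Several works build on this idea. Chen et al. (2025) train the position function to maximize the coverage error. Remy et al. (2026) turn TARP into a training loss. For continuous positive densities they prove that it vanishes only at the posterior, and they point out that a single position function still allows cancellation. Sharief et al. (2026) compress coverage of random balls into a score, whose basic form is a necessary condition. Other complete diagnostics use the density ratio (Modrák et al., 2023), a trained classifier (Linhart et al., 2023), or kernels and nearest neighbors (Chatterjee et al., 2024).

Two questions about TARP remain. First, coverage is never exactly nominal. Does a small error in expected coverage imply a small error at individual observations, even when $\theta$ has thousands of components? The argument of Lemos et al. shrinks balls to points and gives no such bound. Second, an analysis reports one curve, while the theorem requires all position functions. Can one curve be sufficient?

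We answer both questions positively. Our contributions are:

- an inequality that bounds conditional coverage error by expected coverage error, with constant 4 in every dimension (Theorem 2);
- the order of the distance at which reference points must be placed for such an inequality to hold (Theorem 3);
- a single coverage curve that is necessary and sufficient for accuracy (Theorem 4), with two finite-sample implementations (Theorems 5 and 6).

We prove the geometric identity and the main inequality in §2. We develop the test in §3, give examples that delimit the results in §4, and conclude in §5.

## 2 Formalism

### 2.1 Notation

Parameters lie in a separable real Hilbert space $H$ of dimension $d\le\infty$, with norm $|\cdot|$. Observations lie in a Polish space. We write $p_x=p(\cdot|x)$ and $q_x=\hat p(\cdot|x)$, and denote the credibility level $1-\alpha$ by $s\in(0,1)$. Balls are closed unless stated otherwise. Our only standing assumption is that **each $q_x$ has no atoms**.

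**Definition 1.** The estimator is **accurate** if $q_x=p_x$ for almost every $x$.

**Definition 2.** A **position function** is a measurable map $x\mapsto\theta_r(x)\in H$ that produces no ties: for almost every $x$, all spheres centered at $\theta_r(x)$ are $q_x$-null. For $(\theta,x)\sim p$, its **rank** and **expected coverage probability** are
$$f=q_x\{z:|z-\theta_r(x)|\le|\theta-\theta_r(x)|\},\qquad \mathrm{ECP}(s,\theta_r)=\mathbb P(f\le s).$$
The **expected coverage error** is
$$\varepsilon(s)=\sup_{\theta_r}|\mathrm{ECP}(s,\theta_r)-s|,\qquad \varepsilon=\sup_{0<s<1}\varepsilon(s).$$

The condition on ties is automatic when $q_x$ has a Lebesgue density. Randomizing the reference point averages these curves, so it cannot produce an error larger than $\varepsilon$.

**Definition 3.** The **conditional coverage error** and the **ball discrepancy** at $x$ are
$$e_x(s)=\sup_{B:\,q_x(B)=s}|p_x(B)-s|,\qquad D_x=\sup_B|p_x(B)-q_x(B)|,$$
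where $B$ ranges over all balls and half-spaces.

These suprema are universally measurable. Because half-spaces are included, $D_x$ bounds the Kolmogorov distance between the true and estimated posteriors of every linear functional of $\theta$.

We write $G$ for a standard Gaussian vector, independent of everything else. If $d=\infty$, $G$ is a sequence of independent $\mathcal N(0,1)$ variables, and $\langle G,w\rangle=\sum_iG_iw_i$ in a fixed orthonormal basis. For each $w$ this series converges almost surely to an $\mathcal N(0,|w|^2)$ variable. By Fubini's theorem, it almost surely converges almost everywhere for any given probability measure on $H$, which is all we use.

### 2.2 Coverage probability

TARP grows balls around a fixed center. We first study balls that grow from a fixed point on their boundary. For an **anchor** $a\in H$, let
$$\psi_{a,G}(z)=\frac{\langle G,z-a\rangle}{|z-a|^2}\quad(z\ne a),\qquad \psi_{a,G}(a)=+\infty .$$
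In finite dimension, $\{\psi_{a,G}\ge t\}$ is the ball through $a$ with center $a+G/(2t)$ when $t>0$. It is a half-space when $t=0$, and the complement of an open ball when $t<0$.

Let $\mu$ be an atomless probability measure. The inversion $\iota_a(z)=(z-a)/|z-a|^2$ is injective, so any two distinct points almost surely have different values of $\psi_{a,G}$. By Fubini's theorem, for every $a$ and almost every $G$, the law of $\psi_{a,G}$ under $\mu$ is continuous.

**Definition 4.** The **tangent rank** of $\theta$ and the **tangent region** of level $s$ are
$$R_\mu(a,G;\theta)=\mu\{\psi_{a,G}\ge\psi_{a,G}(\theta)\},\qquad A^\mu_s=\{z:R_\mu(a,G;z)\le s\}.$$

Thus $A^\mu_s=\{\psi_{a,G}\ge t_s\}$, where $t_s$ is the smallest threshold that gives mass $s$. In particular $\mu(A^\mu_s)=s$.

**Theorem 1.** *Let $\mu$ be atomless and $a\sim\mu$. For every fixed $\theta\in H$, the rank $R_\mu(a,G;\theta)$ is uniform on $[0,1]$. Consequently, for every $s$ and every probability measure $\nu$,*
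$$\mathbb P(\theta\in A^\mu_s)=s,\qquad \mathbb E\,\nu(A^\mu_s)=s. \tag{1}$$

**Proof.** Almost surely $v=\theta-a\neq0$. Put $t=\langle G,v\rangle/|v|^2$ and $G'=G-2tv$. This is the reflection of $G$ across $v^\perp$. Given $a$, it is again standard Gaussian, so $G'$ is independent of $a$. Also $\psi_{a,G}(\theta)=t=\psi_{\theta,G'}(a)$.

Substituting $z-a=(z-\theta)+v$ and using $\langle G,v\rangle=t|v|^2$ gives
$$\langle G,z-a\rangle-t|z-a|^2=\langle G',z-\theta\rangle-t|z-\theta|^2 .$$
For $z\notin\{a,\theta\}$, the left side has the sign of $\psi_{a,G}(z)-t$, and the right side has the sign of $\psi_{\theta,G'}(z)-t$. Hence
$$R_\mu(a,G;\theta)=R_\mu(\theta,G';a).$$
Given $G'$, the right side is the tail probability of a continuous law, evaluated at a draw from that law. It is therefore uniform. Integrating the first identity in (1) against $\nu$ gives the second. ∎

The reflection expresses the fact that a sphere meets a chord at equal angles at its two ends. Steinitz (1928) used this symmetry to construct polyhedra that cannot be inscribed in a sphere.

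### 2.3 Expected coverage probability

As in Lemos et al. (2023) and Remy et al. (2026), the first step is to vary the center separately at each observation. The next lemma makes this step quantitative.

Let $\mathcal C\subset H$ be a nonempty set of allowed centers that is the closure of its interior. Define $\varepsilon_{\mathcal C}(s)$ and $\varepsilon_{\mathcal C}$ using position functions with values in $\mathcal C$, and set $\varepsilon_{\mathcal C}(t)=0$ for $t\notin(0,1)$. For $\delta>0$, let $J_x(s)$ be the smallest closed interval containing
$$\{p_x(B): B\text{ a ball centered in }\mathcal C,\ |q_x(B)-s|<\delta\}.$$

**Lemma 1.** *The length of this interval satisfies $\mathbb E|J_x(s)|\le2\delta+\varepsilon_{\mathcal C}(s+\delta)+\varepsilon_{\mathcal C}(s-\delta)$.*

**Proof.** Let $\lambda$ be a Gaussian measure on $H$ with full support. The centers equidistant from two distinct points form a $\lambda$-null hyperplane. Since $q_x$ is atomless, Fubini's theorem shows that $\lambda$-almost every center produces no ties for almost every $x$. Choose a countable dense subset of $\mathcal C$ made of such centers, and enumerate the balls with these centers and rational radii.

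Every ball centered in $\mathcal C$ is a pointwise limit of enumerated balls. The endpoints of $J_x(s)$ are therefore unchanged if we use only enumerated balls. The absence of ties ensures that some of them satisfy the mass constraint.

Fix $\eta>0$. Let $B(x)$ be the first enumerated ball with $|q_x(B)-s|<\delta$ and $p_x(B)\ge\max J_x(s)-\eta$. Its center is a position function. If $\theta\in B(x)$, then $f<s+\delta$. Thus
$$\mathbb E\max J_x(s)-\eta\le\mathbb P(f\le s+\delta)\le s+\delta+\varepsilon_{\mathcal C}(s+\delta).$$
Now choose $B(x)$ near the lower endpoint instead. If $\theta\notin B(x)$, then $f>s-\delta$. Thus
$$\mathbb E\min J_x(s)+\eta\ge\mathbb P(f\le s-\delta)\ge s-\delta-\varepsilon_{\mathcal C}(s-\delta).$$
Subtract and let $\eta\to0$. ∎

Lemma 1 says that conditional coverage hardly depends on the center. Its common value could still be too high at some observations and too low at others. Theorem 1 rules this out, which gives our main result.

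**Theorem 2.** *Let $\bar\varepsilon(s)=\limsup_{t\to s}\varepsilon(t)$. In every dimension $d\le\infty$ and at every level $s$,*
$$\varepsilon(s)\ \le\ \mathbb E\,e_x(s)\ \le\ 2\bar\varepsilon(s)+2\bar\varepsilon(1-s)\ \le\ 4\varepsilon. \tag{2}$$
*Moreover,*
$$\mathbb E\,D_x^2\le8\varepsilon. \tag{3}$$
*In particular, the estimator is accurate if and only if $\varepsilon=0$.*

**Proof.** The set $\{\theta:f\le s\}$ is a ball of $q_x$-mass $s$, which gives the first inequality.

For the second, take $\mathcal C=H$, fix $x$ and $\delta$, and drop the subscript $x$. Put $J=J(s)$ and $J'=1-J(1-s)$. Call a set *approximable* if it is a limit of balls in $(p+q)$-measure. Suppose $q(A)=s$. If $A$ is approximable, then $p(A)\in J$. If its complement is approximable, then $p(A)\in J'$.

*The two intervals intersect.* For a unit vector $u$, the balls with center $-ku$ and radius $k+t\pm k^{-1/2}$ converge pointwise as $k\to\infty$. Their limits are $\{\langle u,\cdot\rangle\le t\}$ and $\{\langle u,\cdot\rangle<t\}$, respectively. So half-spaces and their complements are approximable. By the Fubini argument of Lemma 1, some linear functional has a continuous law under $q$. Hence there is a half-space of $q$-mass $s$, and its $p$-mass lies in $J\cap J'$. It follows that $J\cup J'$ is an interval.

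*Their union contains $s$.* Draw $a\sim q$ and let $A=A^q_s=\{\psi_{a,G}\ge t_s\}$. If $t_s>0$, then $A$ is approximable. If $t_s\le0$, its complement is approximable.

In finite dimension this is immediate. If $d=\infty$, truncate $G$ after $k$ coordinates to obtain functions $\psi^k$ that converge to $\psi_{a,G}$ almost everywhere for $p+q$. Use the balls $\{\psi^k\ge t\}$ in the first case and the open balls $\{\psi^k<t\}$ in the second. Let $k\to\infty$, and then let $t\uparrow t_s$ through values with $(p+q)\{\psi_{a,G}=t\}=0$.

Thus $p(A)\in J\cup J'$ almost surely. Theorem 1 gives $\mathbb E\,p(A)=s$, so $s\in J\cup J'$.

*Conclusion.* Every ball or half-space of $q$-mass $s$ has its $p$-mass in $J$. Therefore
$$e_x(s)\le|J_x(s)|+|J_x(1-s)|.$$
Take expectations, apply Lemma 1, and let $\delta\to0$. This proves (2).

For (3), it suffices by approximation to consider balls whose centers produce no ties. Suppose such a ball has $p_x(B)-q_x(B)=h>0$. Enlarging its radius shows that $e_x(s)\ge q_x(B)+h-s$ for $q_x(B)<s<q_x(B)+h$. Hence $\int_0^1e_x(s)\,ds\ge h^2/2$. If the difference is negative, shrink the radius instead. So $D_x^2\le2\int_0^1e_x(s)\,ds$, and (2) gives (3).

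The last claim follows because half-spaces determine a probability measure on $H$. ∎

**Remark 1.** Suppose each rank is estimated from $n$ samples of $q_x$, and let $\varepsilon_n$ be the resulting expected coverage error. Hoeffding's inequality gives $\varepsilon\le\varepsilon_n+\sqrt{\log n/n}+2/n^2$. The required number of samples per simulation is thus also independent of $d$.

## 3 Our method

We first determine where reference points must be allowed to lie, which exposes a blind spot of current practice. We then replace the supremum over position functions by a single curve.

### 3.1 Coverage testing with bounded reference points

By default, Lemos et al. (2023) rescale parameters to $[0,1]^d$ and draw reference points from the same cube. They show in one dimension that data-dependent reference points expose an estimator equal to the prior. In high dimension, data dependence is not enough.

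**Theorem 3.** *Let $d<\infty$.*

*(a) Let $\mathcal C$ be the ball of radius $\rho\ge\sqrt d/2$ around the center of $[0,1]^d$, and put $\eta=\exp(-d^2/(128\rho^2))$. There is a model with continuous, strictly positive posteriors on the cube for which the estimator $\hat p(\theta|x)=p(\theta)$ has $\varepsilon_{\mathcal C}\le\eta$. Yet at every observation, every 50% credible ball centered in $\mathcal C$ has coverage at most $2\eta$ or at least $1-2\eta$.*

*(b) Suppose all $p_x$ and $q_x$ are concentrated on a bounded set $U$. Let $\mathcal C$ consist of the points within distance $\rho=L\sqrt d\,\operatorname{diam}U$ of $U$. Then, for every $s$,*
$$\mathbb E\sup_{\substack{B\text{ centered in }\mathcal C\\ q_x(B)=s}}|p_x(B)-s|\le4\varepsilon_{\mathcal C}+\frac{11}{\sqrt L}.$$

For the cube, the two parts place the transition at $\rho\asymp d$. Reference points inside the cube give $\eta=e^{-d/32}$. At $d=256$, the dimension of the lensing example of Lemos et al., this is below $4\times10^{-4}$.

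**Proof of (a).** Center the cube at the origin. Let $P_0$ and $P_1$ have independent, identically distributed coordinates with continuous even densities. These are supported on $|z_i|\le1/10$ for $P_0$ and on $2/5\le|z_i|\le1/2$ for $P_1$. Let $x$ be a fair bit, and let $p_x$ be the mixture of $P_x$ with weight $1-\eta$ and the uniform distribution with weight $\eta$.

Balls centered at $c$ are sublevel sets of $g_c(z)=|z|^2-2\langle c,z\rangle$. If $|z_i|\le b$, Hoeffding's inequality bounds each tail of $2\langle c,z\rangle$ at $t$ by $\exp(-t^2/(8b^2\rho^2))$. Put $\tau=7d/200$.

- Under $P_0$ we have $|z|^2\le d/100$. Taking $b=1/10$ and $t=d/40$ gives $P_0(g_c>\tau)\le\eta$.
- Under $P_1$ we have $|z|^2\ge4d/25$. Taking $b=1/2$ and $t=d/8$ gives $P_1(g_c\le\tau)\le\eta$.

Every ball centered in $\mathcal C$ therefore satisfies $p_1(B)\le2\eta$ or $p_0(B)\ge1-2\eta$. If its prior mass is $s$, then $p_0(B)+p_1(B)=2s$, and so
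$$\min(2s,1)-2\eta\le p_0(B)\le\min(2s,1).$$
Taking $s=1/2$ gives the claim about conditional coverage. A position function selects two balls $B_0,B_1$ of prior mass $s$, and
$$|\mathrm{ECP}(s,\theta_r)-s|=\tfrac12|p_0(B_0)-p_0(B_1)|\le\eta.\qquad∎$$

**Proof of (b).** Put $\delta=2/\sqrt L$. We may assume $\delta\le1/2$, since otherwise the bound is trivial. Fix $x$ and define $J,J'$ as in Theorem 2, with centers in $\mathcal C$.

Draw $a\sim q$, and let $u=G/|G|$ and $\psi=\psi_{a,u}$. Let $B_\pm$ be the balls of radius $\rho$ centered at $a\pm\rho u$. They meet only at $a$, which is almost surely not an atom of $p$. The set they leave uncovered is $\Gamma=\{|\psi|<1/(2\rho)\}$.

A uniform unit vector satisfies $\mathbb P(|u_1|<t)\le t\sqrt d$. For $d\le2$ this is a direct computation, and for $d\ge3$ the density of $u_1$ is at most $\sqrt{d/(2\pi)}$. Since $|z-a|\le\operatorname{diam}U$ on $U$,
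$$\mathbb E\,p(\Gamma)\le\frac1{2L}=\frac{\delta^2}8,\qquad \mathbb E\,q(\Gamma)\le\frac{\delta^2}8 .$$
The mass $M=q\{\psi\ge0\}=q\{z:\langle u,z\rangle\ge\langle u,a\rangle\}$ is uniform on $[0,1]$.

The event $|M-s|<\delta/2$ has probability at least $\delta/2$, so it contains an outcome with $(p+q)(\Gamma)\le\delta/2$. For this outcome, $|q(B_+)-s|<\delta$ and $|q(B_-)-(1-s)|<\delta$. Thus $p(B_+)\in J$ and $1-p(B_-)\in J'$. These two numbers differ by $p(\Gamma)$, so $J$ and $J'$ are at distance at most $\delta/2$.

Now write $A^q_s=\{\psi\ge t_s\}$. If $|t_s|\ge1/(2\rho)$, this is a ball or the complement of an open ball, centered in $\mathcal C$. Its $p$-mass then lies in $J\cup J'$. Otherwise $|M-s|\le q(\Gamma)$, which has probability at most
$$\mathbb P(|M-s|\le\delta/4)+\mathbb P(q(\Gamma)>\delta/4)\le\delta .$$
By (1), $s$ is within $\delta$ of the convex hull of $J\cup J'$. The supremum in the statement is therefore at most $|J|+|J'|+3\delta/2$. Lemma 1 bounds its expectation by $4\varepsilon_{\mathcal C}+11\delta/2$. ∎

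### 3.2 Tangent ball coverage testing

From now on we assume that $p_x$ is also atomless. By Theorem 1, tangent regions anchored at a sample of the estimator have perfect coverage whatever the posterior is. Exchanging the roles of the two measures gives a test that detects every error.

Call $a$ a **twin** of $\theta$ if $a$ and $\theta$ are independent draws from $p_x$ given $x$. We explain below how to do without exact twins.

**Definition 5.** The **tangent discrepancy** is
$$\Delta_x^2=\int_0^1\mathbb E_{a\sim p_x,\,G}\big[(q_x(A^{p_x}_s)-s)^2\big]\,ds,\qquad \Delta^2=\mathbb E\,\Delta_x^2 .$$

It is the mean squared error of the probabilities that the estimator assigns to the true tangent regions.

**Theorem 4.** *Let $a$ be a twin of $\theta$. Let $W=R_{q_x}(a,G;\theta)$, and let $C(s)=\mathbb P(W\le s)$ be the expected coverage of the estimator's tangent regions. Then $W$ dominates the uniform distribution in convex order, and*
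$$\int_0^1(1-2s)\,(C(s)-s)\,ds=\operatorname{Var}W-\frac1{12}=\Delta^2 . \tag{4}$$
*The following are equivalent: the estimator is accurate; $C(s)=s$ for all $s$; $\Delta=0$.*

**Proof.** Fix $x$ and let $V=R_p(a,G;\theta)$. Given $(a,G)$, this rank is uniform, so it is independent of $(a,G)$. Almost surely $\psi_{a,G}(\theta)$ avoids the countably many closed intervals on which its distribution function is constant. Hence $\{\psi_{a,G}\ge\psi_{a,G}(\theta)\}=A^p_V$, and $W=q(A^p_V)$.

Theorem 1, with $\mu=p$ and $\nu=q$, now gives
$$\mathbb E[W\mid V,x]=V .$$
Jensen's inequality gives the convex order. We also obtain $\mathbb E[W|x]=1/2$ and
$$\operatorname{Var}(W|x)=\tfrac1{12}+\mathbb E[(W-V)^2|x]=\tfrac1{12}+\Delta_x^2 . \tag{5}$$
Averaging over $x$ and using $\mathbb E[W^2-W]=\int_0^1(2s-1)(1-C(s))\,ds$ proves (4).

An accurate estimator has $W=V$, so its curve is diagonal. A diagonal curve gives $\Delta=0$ by (4).

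Finally, suppose $\Delta_x=0$. Then there is an $a$ such that, for almost every $G$, we have $q\{\psi_{a,G}\ge t_s\}=s$ for almost every $s$, where $t_s$ are the thresholds of $p$. By monotonicity of the two tail functions, $\psi_{a,G}$ has the same law under $p$ and $q$.

Let $p'$ and $q'$ be the images of $p$ and $q$ under $\iota_a$. Then $\int e^{i\langle G,z\rangle}\,d(p'-q')(z)=0$ almost surely. For $w\in H$, multiply by $e^{\langle G,w\rangle-|w|^2/2}$ and average over $G$ to get
$$\int e^{i\langle w,z\rangle}e^{-|z|^2/2}\,d(p'-q')(z)=0 .$$
Fourier transforms determine finite measures on $H$. So $p'=q'$, and hence $p=q$. ∎

Every kind of error, including underconfidence, pushes $W$ toward 0 and 1. Errors at different observations therefore cannot cancel.

Since (4) involves only a variance, two samples $y,y'\sim q_x$ suffice. Let $Z=1$ if the region $\{\psi_{a,G}\ge\psi_{a,G}(\theta)\}$ contains both or neither of them, and let $Z=0$ otherwise. For a twin anchor, (5) gives
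$$\mathbb P(Z=1\mid x)=\mathbb E[W^2+(1-W)^2\mid x]=\tfrac23+2\Delta_x^2 . \tag{6}$$

Two-against-two statistics go back to Lehmann (1951). The next lemma combines inversion with the angle formula for random hyperplanes, which Kim et al. (2020) use for two-sample testing. Write $k(a,\theta;y,y')$ for the probability over $G$ that $Z=1$.

**Lemma 2.** *For four distinct points, $k(a,\theta;y,y')=1-\varphi/\pi$, where $\varphi$ is the angle opposite the last side of the (possibly degenerate) triangle with sides*
$$|\theta-y||a-y'|,\qquad|\theta-y'||a-y|,\qquad|a-\theta||y-y'| .$$
*In particular $k(a,\theta;y,y')=k(y,y';a,\theta)$. This symmetry also holds when $a=\theta$.*

**Proof.** Up to a null event, $Z=0$ exactly when $\langle G,\iota_ay-\iota_a\theta\rangle$ and $\langle G,\iota_ay'-\iota_a\theta\rangle$ have opposite signs. The probability of this is the angle between the two vectors, divided by $\pi$. We have
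$$|\iota_az-\iota_az'|=\frac{|z-z'|}{|z-a||z'-a|}.$$
Scaling the triangle $\iota_a\theta,\iota_ay,\iota_ay'$ by $|\theta-a||y-a||y'-a|$ therefore gives the stated sides. They are unchanged when the two pairs are exchanged. If $a=\theta$, both sides of the symmetry equal 1. ∎

> **Algorithm 1: tangent ball coverage test**
>
> 1. Produce $N$ triples $(x,\theta,a)$ in one of two ways.
>    - **Paired anchors.** Run $2N$ simulations. Match them in pairs so as to minimize $\sum\min(1,\operatorname{dist}(x_i,x_j))$, using only the observations. In each pair, a fair coin selects $(\theta,x)$, and the other parameter is $a$.
>    - **Chain anchors.** Run $N$ simulations $(\theta,x)$. Given a Markov kernel $K_x$ reversible for $p_x$, draw $\xi\sim K_x(\theta,\cdot)$ and then $a\sim K_x(\xi,\cdot)$.
> 2. For each triple, draw $G$ and independent $y,y'\sim q_x$, and record $Z$.
> 3. Return the average $\bar Z$.

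Paired anchors need only the simulator. Let $\omega_N$ be the expected total variation distance between the two true posteriors of a pair, averaged over pairs.

**Theorem 5.** *Use paired anchors. If the estimator is accurate, then $N\bar Z$ is exactly $\mathrm{Binomial}(N,2/3)$. Otherwise,*
$$\mathbb P\Big(\bar Z\le\frac23+\frac{\Delta^2}3\Big)\le2e^{-2N\Delta^4/9}+\frac{\omega_N}{\Delta^2}.$$
*If the posteriors have densities with respect to a common $\sigma$-finite measure, then $\omega_N\to0$. The one-sided binomial test is then consistent against every inaccurate estimator.*

**Proof.** Given the observations, the $N$ bits are independent. If $q_x=p_x$, the rank is uniform for each value of the anchor. Each bit then has mean $2/3$.

In general, drawing the anchor from $p_{x_j}$ instead of $p_{x_i}$ changes (6) by at most $\mathrm{TV}(p_{x_i},p_{x_j})$. Let $\Omega$ be the average of these distances, so that $\mathbb E\,\Omega=\omega_N$. Then
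$$\mathbb E[\bar Z\mid x_1,\dots,x_{2N}]\ge\frac23+\frac1{2N}\sum_{i=1}^{2N}2\Delta_{x_i}^2-\Omega .$$
By (6), $0\le2\Delta_x^2\le1/3$. Apply Hoeffding's inequality to $\bar Z$ given the observations, and to the average on the right. Each falls below its mean by $\Delta^2/3$ with probability at most $e^{-2N\Delta^4/9}$. Markov's inequality gives $\mathbb P(\Omega\ge\Delta^2)\le\omega_N/\Delta^2$. Outside these three events, $\bar Z>2/3+\Delta^2/3$.

For the limit, fix $\eta>0$. Partition a compact set of observations of probability at least $1-\eta$ into $m$ cells of diameter at most $\eta$. Matching within cells wherever possible has expected average cost at most $2\eta+m/(2N)$. So the expected average cost $c_N$ of the optimal matching tends to zero.

The map $x\mapsto p_x$ is measurable into a separable $L^1$ space. By Lusin's theorem, it is uniformly continuous on a compact set of probability at least $1-\eta$. Choose $r\in(0,1)$ such that points of this set within distance $r$ have posteriors within $\eta$ in total variation. Then $\omega_N\le3\eta+c_N/r$. Let $N\to\infty$ and then $\eta\to0$. ∎

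Using neighboring simulations in place of twins follows Chatterjee et al. (2024), whose kernel test is also universally consistent. Theorem 5 obtains this property from a coverage statistic, with no kernel on $\theta$ and an exact, distribution-free null law.

The term $\omega_N$ can decay slowly when $x$ is high-dimensional. Chain anchors avoid it. They are available when the unnormalized posterior can be evaluated, with $K_x$ any fixed number of Metropolis–Hastings steps. Starting a chain at an exact draw is a device of Besag and Clifford (1989) and Grosse et al. (2016).

**Theorem 6.** *With chain anchors,*
$$0\le\mathbb P(Z=1)-\tfrac23-2\Delta^2\le2\,\mathbb E\big[\mathrm{TV}(K_x(\theta,\cdot),p_x)^2\big].$$
*Hence, whether or not the chain has mixed, with probability at least $1-\gamma$,*
$$\Delta^2\le\frac12\Big(\bar Z-\frac23\Big)+\sqrt{\frac{\log(1/\gamma)}{8N}} .$$

**Proof.** Fix $x$. By reversibility, $\xi\sim p_x$, and given $\xi$ the points $\theta$ and $a$ are independent with law $K_x(\xi,\cdot)$. Let $A=\{\psi_{y,G}\ge\psi_{y,G}(y')\}$, which is independent of $(\xi,\theta,a)$. By Lemma 2,
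$$\mathbb P(Z=1|x)=\mathbb E\big[K_x(\xi,A)^2+(1-K_x(\xi,A))^2\big].$$
Given $A$, the mean of $K_x(\xi,A)$ is $p_x(A)$. The right side therefore equals
$$\mathbb E\big[p_x(A)^2+(1-p_x(A))^2\big]+2\,\mathbb E\big[(K_x(\xi,A)-p_x(A))^2\big].$$
By Lemma 2 again, the first term is the probability that $Z=1$ for a twin anchor, which is given by (6). The second lies between zero and $2\,\mathbb E[\mathrm{TV}(K_x(\xi,\cdot),p_x)^2]$. Average over $x$ and apply Hoeffding's inequality to $\bar Z$. ∎

A value of $\bar Z$ near $2/3$ thus certifies a small $\Delta$, at a confidence that depends on the dimension of neither $\theta$ nor $x$. Poor mixing can only make the certificate conservative.

## 4 Examples

### 4.1 Gaussian toy model

The curvature of balls is essential to Theorem 2. Let $x$ be a fair bit, with $p_0=\mathcal N(0,I_d)$ and $p_1=\mathcal N(0,\sigma^2I_d)$ for some $\sigma\ne1$. Let the estimator be the prior.

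For any unit vector $u(x)$, the variable $\langle u(x),\theta\rangle$ has law $\frac12\mathcal N(0,1)+\frac12\mathcal N(0,\sigma^2)$. This is also the law of every unit projection of $q_x$. So half-spaces have exact expected coverage for all data-dependent directions, although the estimator is wrong at both observations.

### 4.2 Dependence on the credibility level

The level $1-s$ cannot be dropped from (2). Let $q_x$ be uniform on $[0,1]$ and let $x$ be a fair bit. Let $p_x$ have density $2x$ on $[0,0.1]\cup[0.9,1]$ and constant density in between. Every 90% credible interval has coverage 1 at $x=0$ and $0.8$ at $x=1$. Thus $\bar\varepsilon(0.9)=0$, while $e_x(0.9)=0.1$.

Passing to the worst level at each observation gives $\mathbb E D_x\le\sqrt{8\varepsilon}$ by (3). This exponent is optimal.

**Proposition 1.** *For $d=6$ and every $0<\delta\le1/4$, there is a model with $D_x\ge\delta/10$ for all $x$ and $\varepsilon=O(\delta^2)$.*

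**Proof.** Let $q_x$ be uniform on the unit sphere, and let $x$ be uniform on $[0,1/2]$. The first coordinate $w$ has density $\frac8{3\pi}(1-w^2)^{3/2}$, which exceeds $1/5$ on $|w|\le3/4$.

Let $\chi$ equal 1 on $[-1/2,1/2]$, equal $-1$ on the rest of $[-1,1]$, and vanish elsewhere. Define $p_x$ by adding $\frac15\chi((w-x)/\delta)$ to the density of $w$, keeping the conditional law of the other coordinates. The half-space $\{w\ge x+\delta/2\}$ gives $D_x\ge\delta/10$.

A ball of level $s$ cuts out a cap $\{\langle\theta,v\rangle\ge t\}$, where $|v|=1$ and $t$ depends only on $s$. Its coverage error is at most $\delta$. Put $b=\sqrt{1-v_1^2}$. For $b>0$, the conditional probability of the cap given $w$ is
$$\Psi\Big(\frac{t-v_1w}{b\sqrt{1-w^2}}\Big),$$
where $\Psi$ is the tail function of the Lipschitz density $\frac34(1-z^2)_+$. On $|w|\le3/4$, the derivative of this expression has Lipschitz constant $O(b^{-2})$. Since $\chi$ integrates affine functions to zero, the coverage error is $O(\delta^3/b^2)$.

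The error vanishes unless $|t-v_1w|\le b$ for some $|w-x|\le\delta$. Since $1-|v_1|\le b$, this requires $r:=\big|x-|t|\big|\le2b+\delta$. When $r\ge2\delta$, it follows that $b\ge r/4$. Uniformly over caps of level $s$, the error is therefore $O(\min(\delta,\delta^3/r^2))$. Its average over $x$ is $O(\delta^2)$. ∎

### 4.3 Detecting an uninformative estimator

Return to the model of Theorem 3(a) with $\rho=\sqrt d/2$. Keep the two coordinate densities fixed, with standard deviations $\sigma_0\le1/10$ and $\sigma_1\ge2/5$, and let $d\to\infty$. The squared distance between independent draws from $p_i$ and $p_j$, divided by $d$, tends to $\sigma_i^2+\sigma_j^2$ in probability.

Use a twin anchor. With probability $3/4$, at least three of the four points come from the same component, and the triangle of Lemma 2 becomes equilateral. Otherwise its sides become proportional to $\sigma_0^2+\sigma_1^2$, $\sigma_0^2+\sigma_1^2$ and $2\sigma_0\sigma_1$. Hence
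$$\mathbb P(Z=1)\to\frac34-\frac1{2\pi}\arcsin\frac{\sigma_0\sigma_1}{\sigma_0^2+\sigma_1^2}\ \ge\ \frac34-\frac1{2\pi}\arcsin\frac4{17}\ >\ 0.71 .$$
Since $x$ takes two values, all but at most one of the matched pairs are exact twins. Algorithm 1 therefore detects this estimator with a number of simulations that stays bounded as $d\to\infty$. Every TARP curve with reference points in the cube remains within $e^{-d/32}$ of the diagonal.

## 5 Conclusions

Expected coverage of Euclidean balls, taken over all positions, controls conditional coverage within a factor of 4 in every dimension. The reference points must be able to move far outside the parameter domain, by a factor of order $\sqrt d$. When regions grow from a second posterior draw, all errors move the variance of the ranks in the same direction, and one curve decides accuracy.

These results have limits. Theorem 2 concerns a supremum over all position functions, and a trained position function only bounds it from below. It controls balls and half-spaces, which is weaker than control in total variation. The discrepancy $\Delta$ is an average, so it can be small when an error affects few directions out of many. Our proofs use Euclidean geometry, and we do not know whether Theorem 2 holds for the $\ell^1$ distance. We have not compared the power of Algorithm 1 with that of other tests empirically.

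## 6 Broader Impact

Coverage plots are used to support scientific conclusions, so it matters what they establish. Theorem 3 shows that a diagonal plot with reference points inside a high-dimensional parameter box can be weak evidence. Our positive results concern agreement with the simulator and do not protect against a misspecified one.
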